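\documentclass[a4paper,floatfix,rmp,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Function approximation using unsaturated gene regulatory cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anyone who designs Gene Regulatory Networks (GRNs) would like to know which responses can be obtained from parts of low cooperativity. Seoane and Sol\'e argued that feed-forward networks of Hill equations approximate arbitrary positive continuous functions, by turning cascades into switches and switches into rectangular pulses. Here we give a short and complete proof that needs neither. Away from saturation a cascade raises its input to a power, and on a logarithmic scale this is a dilation. One explicit network therefore computes, as closely as desired, a Riemann sum for the convolution of the target with a narrow positive kernel. The argument covers any number of inputs at once, uses only positive parameters, and works for every fixed Hill coefficient greater than one.
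\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A cell turns the concentrations of some molecules into the concentrations of others, and this activity has long been read as a computation \cite{Bray}. A regulated gene, whose response is commonly described by a Hill function \cite{Hill}, looks much like the sigmoidal unit of an Artificial Neural Network (ANN). ANNs approximate all continuous functions on compact sets \cite{Cybenko}, and elementary proofs of this fact exist \cite{Monico}. Those proofs, however, use weights of both signs and make a unit as steep as needed by enlarging its weights. A Gene Regulatory Network (GRN) has neither resource. Its concentrations and affinities are positive, and the steepness of its units is limited by a Hill coefficient that is typically close to $2$.

The approximation theorem for GRNs under these restrictions is due to Seoane and Sol\'e \cite{Seoane-Sole}, whose argument is the only earlier one that we know for their model. They locate the inflection point of a Hill function, align such points along a cascade to imitate a step, combine three cascades into a rectangular pulse, and add up pulses. They acknowledge that this is not fully rigorous. To complete it one must prove that the cascades converge to steps, control the sum where neighboring pulses meet, and build pulses in several variables. Related results allow richer parts, such as products of Hill functions with freely chosen coefficients \cite{Chikayama}, or subtraction-free formulas with multiplication and division \cite{Calafiore}.

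Are the steps and pulses needed at all? In this paper we show that they are not, by combining two old ideas. The first is that Hill functions have power laws as limits. Power-law kinetics are classical \cite{Savageau}, and this limit has recently been used to program the dynamics of transcriptional networks \cite{Doty}. That the exponents multiply along a cascade is an instance of the product rule for sensitivities \cite{Brown}. The second idea is to convolve the target with a narrow kernel, as Weierstrass did, and replace the integral by a finite sum. This is the usual route for radial basis networks \cite{Park} and for mixtures of densities \cite{Nguyen}. Our contribution is a network in which the first idea supplies the kernels for the second. Both steps are proved below.

Section \ref{sec:proof} contains the model, the theorem and its whole proof. Section \ref{sec:several} carries the result over to units with several promoters. In section \ref{sec:disc} we compare the two constructions and show that the hypothesis on the Hill coefficient cannot be weakened.

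\section{Function approximation by unsaturated GRN}
\label{sec:proof}

Our goal is to approximate a positive continuous function of $d$ concentrations, uniformly on a compact set, by the steady state of a finite feed-forward network. We first select the units, then wire them, and finally choose their constants. A real Hill coefficient $n>1$, for instance $n=2$, is fixed throughout and shared by all units.

\subsection{Hill functions and power laws}
\label{subsec:hill}

The model is that of \cite{Seoane-Sole}. A \emph{unit} synthesizes a protein under the control of a single promoter protein. If their concentrations are $y$ and $u$ respectively, then
\begin{equation}
\frac{dy}{dt}=\frac{\alpha_0+\alpha_1u^n}{\beta_0+\beta_1u^n}-\kappa y ,
\end{equation}
with positive constants. Absorbing $\kappa$ into $\alpha_0$ and $\alpha_1$, the steady state is the \emph{Hill function}
\begin{equation}
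h(u)=\frac{\alpha_0+\alpha_1u^n}{\beta_0+\beta_1u^n}.
\label{eq:hill}
\end{equation}
As in the original construction, several units may synthesize the same protein, and then their yields add. A \emph{network} thus consists of finitely many proteins arranged in layers after the inputs $x=(x_1,\dots,x_d)$. Each concentration is a finite sum of Hill functions, each evaluated at one concentration of the preceding layer.

Positive multiples and reciprocals of Hill functions are again Hill functions. Up to these operations we will use just one family,
\begin{equation}
h_\eta(u)=\frac{\eta+u^n}{1+\eta u^n}.
\label{eq:family}
\end{equation}
This is a Hill function for every $\eta>0$. At $\eta=0$, where basal activity and saturation disappear, it becomes the power law $h_0(u)=u^n$. It is positive and jointly continuous for $\eta\ge0$ and $u>0$.

The member $h_{1/2}$ increases strictly from $1/2$ towards $2$ on $[0,\infty)$. We use it to read the inputs, and we set
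\begin{equation}
z_i=h_{1/2}(x_i),\qquad s_i=\log z_i .
\label{eq:coordinates}
\end{equation}
The map $x\mapsto s(x)=(s_1,\dots,s_d)$ is continuous and one-to-one.

\subsection{Cascades as dilations}
\label{subsec:cascades}

Let $C_\eta=h_\eta\circ\dots\circ h_\eta$ be a cascade of $M\ge1$ identical units, so that
\begin{equation}
C_0(u)=u^m,\qquad m=n^M .
\end{equation}
Take finitely many points $a_j=(a_{j1},\dots,a_{jd})\in\mathbb{R}^d$ and weights $c_j\ge0$. The network that we need is
\begin{align}
w_j&=\sum_{i=1}^d\Big[e^{-ma_{ji}}C_\eta(z_i)+e^{ma_{ji}}C_\eta(1/z_i)\Big],
\label{eq:hidden}\\
F_\eta&=\sum_j \frac{c_j}{h_\eta(w_j)} .
\label{eq:output}
\end{align}
For $\eta>0$ it belongs to the model. Its first layer makes $z_i$ and $1/z_i$, both Hill functions of $x_i$. Cascades driven by these proteins synthesize $w_j$, the positive factors $e^{\mp ma_{ji}}$ being absorbed into their last units. Each $w_j$ then controls one unit that makes the output, and this unit is left out if $c_j=0$.

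Now put $\eta=0$. Then $C_0(z_i^{\pm1})=e^{\pm ms_i}$, so that $w_j=\sum_i2\cosh\big(m(s_i-a_{ji})\big)$ and
\begin{equation}
F_0=\sum_jc_j\,\rho\big(m(s-a_j)\big),
\label{eq:mixture}
\end{equation}
where
\begin{equation}
\rho(t)=\Big(\sum_{i=1}^d2\cosh t_i\Big)^{-n}.
\end{equation}
Every term is a copy of the same bump $\rho$, with width set by the length of the cascades and position set by the affinities.

With $M$, $a_j$ and $c_j$ held fixed, all intermediate concentrations are positive continuous functions of $(\eta,z)$ on the compact set $[0,1]\times[1/2,2]^d$. Hence $F_\eta$ is uniformly continuous on this set, and
\begin{equation}
F_\eta\to F_0\quad\text{uniformly in $x$, as }\eta\to0^+ .
\label{eq:limit}
\end{equation}

\subsection{Feed-forward GRN as convolutions}
\label{subsec:approx}

We can now state the result precisely and prove it.

\medskip
\noindent\textbf{Theorem.} \emph{Fix $n>1$. Let $K\subset[0,\infty)^d$ be compact, let $f:K\to[0,\infty)$ be continuous, and let $\epsilon>0$. There is a finite feed-forward network of Hill equations, all with coefficient $n$ and positive constants, whose output differs from $f$ by less than $\epsilon$ everywhere on $K$.}
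\medskip

Since $s$ is continuous and one-to-one on the compact set $K$, we can write $f(x)=g(s(x))$ with $g$ continuous on the compact set $s(K)$. A continuous real function on a closed subset of $\mathbb{R}^d$ extends continuously to $\mathbb{R}^d$ (Tietze's theorem; see \cite{Munkres}). Taking the positive part of an extension and multiplying by a cutoff, we may assume that $g$ is continuous and nonnegative on $\mathbb{R}^d$ and vanishes outside a closed cube $Q$. Its modulus of continuity $\omega(r)=\sup_{|a-b|\le r}|g(a)-g(b)|$ is then bounded, and tends to $0$ with $r$.

Because $0<\rho(t)\le e^{-n\max_i|t_i|}$, the integral $Z=\int_{\mathbb{R}^d}\rho$ is finite and positive. The substitution $a=s-t/m$ gives two expressions for the same average of $g$:
\begin{align}
G(s)&=\frac1Z\int_{\mathbb{R}^d}g(s-t/m)\,\rho(t)\,dt
\label{eq:first}\\
&=\frac{m^d}{Z}\int_Q g(a)\,\rho\big(m(s-a)\big)\,da .
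\label{eq:second}
\end{align}
Three choices remain.

\emph{First we choose the length of the cascades.} By equation (\ref{eq:first}), for every $s$,
\begin{equation}
|G(s)-g(s)|\le\frac1Z\int_{\mathbb{R}^d}\omega(|t|/m)\,\rho(t)\,dt .
\end{equation}
The right side tends to $0$ as $m\to\infty$, by dominated convergence. Since $m=n^M$ and $n>1$, we can fix $M$ so that it is below $\epsilon/3$.

\emph{Next we choose the points and weights.} Cut $Q$ into equal small cubes with centers $a_j$ and volume $V$, and put
\begin{equation}
c_j=m^d\,V g(a_j)/Z\ \ge0 .
\end{equation}
Then $F_0$ in equation (\ref{eq:mixture}) is a Riemann sum for equation (\ref{eq:second}). The integrand is uniformly continuous in $(s,a)\in s(K)\times Q$, so a fine enough grid gives $|F_0-G|<\epsilon/3$ throughout $s(K)$.

\emph{Finally we choose the saturation.} By equation (\ref{eq:limit}), some $\eta>0$ gives $|F_\eta-F_0|<\epsilon/3$ for all $x$.

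Adding the three errors, $|F_\eta-f|<\epsilon$ on $K$. This proves the theorem. \hfill$\square$

\medskip

The original statement speaks of bounded continuous functions on bounded sets, which need not be closed. The theorem includes every such function that can be uniformly approximated. Indeed, the output of a finite network is continuous on $[0,\infty)^d$, so a uniform limit of outputs on a bounded set must be uniformly continuous. This rules out, for example, $2+\sin(1/x)$ on $(0,1]$. Conversely, a uniformly continuous function on a bounded set extends continuously to its compact closure, where the theorem applies.

Two further extensions are mentioned in \cite{Seoane-Sole}. For a vector function we choose $Q$, $M$, the grid and $\eta$ to suit all components, and use one sum (\ref{eq:output}) for each. For a continuous $f\ge0$ on an unbounded closed set $D\subset[0,\infty)^d$, countably many units suffice. To see this, note that $h_{1/2}$ extends to a homeomorphism from $[0,\infty]$ onto $[1/2,2]$, so the proof applies unchanged to compact subsets of $[0,\infty]^d$. Write $f=\sum_{k\ge0}f_k$, with
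\begin{equation}
f_k(x)=f(x)\max\big\{0,\,1-\big||x|-k\big|\big\}.
\end{equation}
Each $f_k$ extends continuously by zero to the closure of $D$ in $[0,\infty]^d$. Some finite network therefore approximates it on all of $D$ within $2^{-k-2}\epsilon$. If all these networks synthesize the same output protein, their total yield is within $\epsilon/2$ of $f$.

\section{GRN with several promoters per unit}
\label{sec:several}

For their back-propagation algorithm, Seoane and Sol\'e use a second kind of network. There each protein is made by only one unit, but that unit may have several promoters $u_k$, with steady state
\begin{equation}
\frac{\alpha_0+\sum_k\alpha_ku_k^n}{\beta_0+\sum_k\beta_ku_k^n}.
\end{equation}
The theorem holds for these networks too. For $\eta>0$ and weights $b_k\ge0$, both
\begin{equation}
H_\eta(u;b)=\frac{\eta+\sum_kb_ku_k^n}{1+\eta\sum_ku_k^n}
\end{equation}
and its reciprocal are units of this kind. Let $u$ list the $2d$ concentrations obtained by applying $h_\eta$ exactly $M-1$ times to the $z_i$ and the $1/z_i$. Let $b_j$ list the corresponding factors $e^{\mp ma_{ji}}$. Replace equations (\ref{eq:hidden}) and (\ref{eq:output}) by
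\begin{equation}
v_j=1/H_\eta(u;b_j),\qquad F_\eta=H_\eta(v;c).
\end{equation}
At $\eta=0$ we have $v_j=1/w_j$, and the output $\sum_jc_jw_j^{-n}$ is the same $F_0$ as before. Equation (\ref{eq:limit}) follows from the same continuity argument, and section \ref{subsec:approx} needs no change.

\section{Discussion}
\label{sec:disc}

The approximation theorem for GRNs has been reduced to one identity, equation (\ref{eq:mixture}), followed by three routine limits. No threshold has to be located, aligned or corrected, since a cascade of power laws is computed exactly. Neighboring pulses do not have to be fitted together, since the single constant $Z$ accounts for all overlaps. Nothing is subtracted, since a nonnegative target gives nonnegative weights. Further inputs only lengthen the sum in equation (\ref{eq:hidden}).

Long cascades are the feature that we keep from the original construction, and no proof can avoid them. Consider the model of section \ref{subsec:hill} with one input. From equation (\ref{eq:hill}),
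\begin{equation}
\frac{d\log h}{d\log u}=n\left[\frac{\alpha_1u^n}{\alpha_0+\alpha_1u^n}-\frac{\beta_1u^n}{\beta_0+\beta_1u^n}\right],
\end{equation}
which lies between $-n$ and $n$. Such logarithmic slopes are multiplied by composition and averaged by addition. The output $F$ of a network with $L$ layers therefore obeys $F(2)\le2^{n^L}F(1)$. So networks with $L$ layers cannot come arbitrarily close to $x^r$ on $[1,2]$ when $r>n^L$. No fixed depth is sufficient, in contrast with ANNs, and for $n\le1$ even $x^2$ is out of reach at every depth. Within this model the theorem holds exactly when $n>1$.

Like the original statement, the theorem puts no bound on the number of units or on their constants. In our network the affinities and the intermediate concentrations may span many orders of magnitude, so saturating switches or trained networks may well be better guides for an experiment. How much accuracy remains when these ranges are limited is a natural question for synthetic design.

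\end{document}
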